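# Convergence of the Peaceman–Rachford Splitting Method Is EXPTIME-Complete for LASSO and Undecidable with One Linear Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peaceman–Rachford splitting method (PRSM) is often fast, but it need not converge. He, Liu, Wang, and Yuan guaranteed convergence by damping its multiplier updates with a factor $\alpha<1$. We ask whether the problems on which this damping is unnecessary can be recognized. We consider rational data, exact arithmetic, and the primal-dual sequence started at zero. For LASSO, we give a finite necessary and sufficient test for convergence of PRSM and prove that deciding convergence is EXPTIME-complete. Hence, unconditionally, no polynomial-time test exists. If one homogeneous linear equation is added to the model, convergence becomes undecidable, even for one fixed design matrix and one fixed equation. For LASSO with a tolerance given in binary, it is PSPACE-complete to distinguish a convergent run from one whose constraint violation never reaches the tolerance. The hardness of convergence holds for every fixed choice of positive rational penalty and regularization parameters.

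**Key words.** convex programming, Peaceman–Rachford splitting method, LASSO, contraction, computational complexity, undecidability

**AMS subject classifications.** 90C25, 90C60, 68Q17

## 1. Introduction

Our subject is the separable convex model

$$\min\Big\{\tfrac12\|Dx-r\|^2+\gamma\|y\|_1 \;\Big|\; x-y=0,\ x\in\mathcal X,\ y\in\mathbb R^d\Big\},\tag{1.1}$$

where the design matrix $D$, the response $r$, and $\gamma>0$ are rational, and $\mathcal X\subseteq\mathbb R^d$ is a subspace with a rational basis. For $\mathcal X=\mathbb R^d$ this is LASSO [20]. Given a rational penalty parameter $\beta>0$ and $\alpha\in(0,1]$, consider the scheme

$$\left\{\begin{aligned}
x^{k+1}&=\arg\min_{x\in\mathcal X}\big\{\tfrac12\|Dx-r\|^2-(\lambda^k)^Tx+\tfrac\beta2\|x-y^k\|^2\big\},\\
\lambda^{k+\frac12}&=\lambda^k-\alpha\beta(x^{k+1}-y^k),\\
y^{k+1}&=\arg\min_y\big\{\gamma\|y\|_1+(\lambda^{k+\frac12})^Ty+\tfrac\beta2\|x^{k+1}-y\|^2\big\},\\
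\lambda^{k+1}&=\lambda^{k+\frac12}-\alpha\beta(x^{k+1}-y^{k+1}).
\end{aligned}\right.\tag{1.2}$$

The case $\alpha=1$ is PRSM [10, 13], and the case $\alpha<1$ is the strictly contractive PRSM of He, Liu, Wang, and Yuan [11]. We always take $y^0=\lambda^0=0$, and we say that PRSM *converges* if $(y^k,\lambda^k)$ converges. By Lemma 2.1 below, this is equivalent to $x^k-y^k\to0$.

It is proved in [11] that every $\alpha\in(0,1)$ yields convergence with a nonergodic $O(1/t)$ rate, while only an ergodic rate is obtained for $\alpha=1$. The experiments there show why the endpoint remains of interest. PRSM beat the alternating direction method of multipliers on a group LASSO instance, but on a LASSO instance it had not stopped after 10,000 iterations [11, Table 1]. A natural improvement of [11] would therefore be a criterion that tells from the data whether $\alpha=1$ will work.

Examples of nonconvergence are classical [7]. Sufficient conditions for convergence typically rely on strong convexity and smoothness [3, 6, 13], and suitable ergodic averages converge without these properties [5]. To our knowledge, the complexity of deciding convergence has not been studied. We prove the following results.

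1. For LASSO, convergence can be decided from exponentially many iterates (Theorem 3.4). The decision problem is EXPTIME-complete (Theorem 6.2), although LASSO itself is solvable in polynomial time.
2. For a certain fixed $D$ and a fixed hyperplane $\mathcal X$, the responses $r$ for which PRSM converges are not recursively enumerable (Theorem 5.1). No system of checkable sufficient conditions can cover all of them.
3. For LASSO, distinguishing convergence from a constraint violation that stays above a tolerance given in binary is PSPACE-complete (Theorem 6.2). For $\beta=\gamma=1$, choosing the faster of $\alpha=1$ and any fixed rational $\alpha\in(0,1)$ is PSPACE-hard (Corollary 6.3).

These are worst-case statements. Our instances are degenerate, and they say nothing about random data such as those tested in [11].

The closest earlier results concern other dynamics. Saturated linear networks simulate Turing machines [19], and their stability is undecidable [2]. We borrow the tape encoding from [19] and the use of a shrinking scale from [2]. Stability is also undecidable for linear model predictive control [14]. PSPACE-hardness is known for the paths of the simplex method [9] and of online gradient descent [4], and the computability of fixed points and rates for nonexpansive maps is studied in [15]. Symmetric networks were used to simulate nonsymmetric ones in [16], and geometrically graded weights were used to encode circuits in quadratic programs in [8].

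The difficulty with PRSM is that it is nonexpansive and its linear part is symmetric. Moreover, the outcome of a computation must be turned into an undamped oscillation. Whether this can be done after an unbounded waiting time is what separates our first two results.

Section 2 reformulates PRSM and collects facts about networks. Section 3 refines the contraction analysis for LASSO and derives the finite test. Section 4 embeds networks in PRSM. Sections 5 and 6 prove the lower bounds, and section 7 concludes.

## 2. Preliminaries

### 2.1. Fixed-point reformulation of PRSM

Let $\Pi$ be the projection onto $[-1,1]^d$ and put $R(z)=z-2\Pi(z)$. The map $R$ is nonexpansive and acts coordinatewise, with

$$R(t)=|t-1|-1\qquad(t\ge-1).\tag{2.1}$$

Let the columns of $U$ be any basis of $\mathcal X$, and define

$$J=\beta U\big(U^T(D^TD+\beta I)U\big)^{-1}U^T,\quad S=2J-I,\quad c=\tfrac2\gamma JD^Tr,\quad T(z)=SR(z)+c.\tag{2.2}$$

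Since $0\preceq J\preceq I$, the map $T$ is nonexpansive.

**Lemma 2.1.** *Let $z^0=0$, $z^{k+1}=T(z^k)$, and $\Delta_k=\|z^{k+1}-z^k\|$. The PRSM iterates satisfy*

$$y^k=\tfrac\gamma\beta\big(z^k-\Pi(z^k)\big),\qquad \lambda^k=-\gamma\Pi(z^k).\tag{2.3}$$

*The sequences $\Delta_k$ and $\|x^k-y^k\|$ are nonincreasing, with limits $\Delta_\infty$ and $E=\frac{\gamma}{2\beta}\Delta_\infty$. PRSM converges if and only if $E=0$.*

*Proof.* Put $w^k=(\beta y^k+\lambda^k)/\gamma$ and, for the moment, define $z^{k+1}=(\beta x^{k+1}-\lambda^{k+1/2})/\gamma$. The first two lines of (1.2) give

$$\beta x^{k+1}=J(D^Tr+\gamma w^k),\qquad z^{k+1}=2\beta x^{k+1}/\gamma-w^k=Sw^k+c.$$

The last two lines give (2.3) at index $k+1$. Hence $w^k=R(z^k)$ and $z^{k+1}=T(z^k)$ for all $k$. The second assertion follows from

$$x^{k+1}-y^{k+1}=\tfrac\gamma{2\beta}(w^k-w^{k+1}),\qquad \Delta_{k+1}\le\|w^{k+1}-w^k\|\le\Delta_k.$$

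The model has a solution $x^*$, and there is $s^*\in\partial\|x^*\|_1$ with $D^T(Dx^*-r)+\gamma s^*\perp\mathcal X$. Then $z^*=\beta x^*/\gamma+s^*$ is a fixed point of $T$, so $\{z^k\}$ is bounded. If $\Delta_\infty=0$, any cluster point is fixed. The distance to it is nonincreasing, so $z^k$ converges. The converse is immediate from (2.3). ∎

In the notation of [11], the residual $\|v^k-v^{k+1}\|_H^2$ of PRSM equals $2\beta\|x^{k+1}-y^{k+1}\|^2$. Thus $E=0$ says that the residual studied there tends to zero.

The next lemma lets us design $S$ and $c$ in place of $D$ and $r$.

**Lemma 2.2.** *Let $S$ be rational and symmetric with $\|S\|\le1$, and let $c\perp\ker(I-S^2)$ be rational. Given $\beta$ and $\gamma$, one can compute in polynomial time rational $D,r$ such that (2.2) holds with $\mathcal X=\ker(I+S)^\perp$. The matrix $D$ does not depend on $c$.*

*Proof.* The rational matrix $P=\beta(I-S)(I+S)^\dagger$ is positive semidefinite, with kernel $\ker(I-S^2)$. Symmetric Gaussian elimination writes it as a positive rational combination of matrices $ll^T$ with $l$ rational. A coefficient $p/q=pq/q^2$ is a sum of polynomially many rational squares: expand $pq$ in binary, and note that each power of two is a square or twice a square. This gives $P=D^TD$.

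The vector $\gamma(I+S)^\dagger c$ lies in the range of $P$, so we can solve $D^Tr=\gamma(I+S)^\dagger c$. In an eigenbasis of $S$ we find $J=(I+S)/2$, and (2.2) follows. ∎

### 2.2. Some notation and facts about networks

Numbers are encoded in binary. We write poly for a polynomial in the input length, which may change between occurrences but does not depend on the instance. We use the standard facts about EXPTIME, PSPACE, and the halting problem in [1].

Let $\sigma(t)=\frac12(|t|-|t-1|+1)$ be the projection onto $[0,1]$, applied coordinatewise. A *network* is a recursion with rational data

$$\xi^{k+1}=\sigma(A\xi^k+b),\qquad \xi^0\in[0,1]^m.$$

Its output is $\xi^k_m$. It is *silent* if the output is always $0$. It *fires at time* $N\ge1$ if the output is $1$ at $k=N$ and $0$ otherwise. It is *triangular* if $A$ is lower triangular with diagonal entries in $\{0,1\}$.

Part (a) below is a form of the simulation in [19]. We include its proof because the exact output matters.

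**Lemma 2.3.**

(a) *There are fixed $A,b$ and a computable map from instances of the halting problem to vectors $\xi^0$ such that the network fires on halting instances and is silent on the others.*

(b) *For each language in EXPTIME, one can map a word in polynomial time to a network and an integer $N\ge3$. The network fires at time $N$ if the word belongs to the language, and is silent otherwise.*

(c) *For each language in PSPACE, assertion (b) holds with a triangular network.*

*Proof.* (a) Take a one-tape machine over $\{0,1\}$ with blank $0$. Encode a half-tape $t_1t_2\cdots$ by the rational number $a=\sum_i(2t_i+1)4^{-i}\in[\frac13,1]$. Its first symbol is $\sigma(4a-2)$. Removing that symbol gives $4a-2t_1-1$, and prefixing a symbol $t$ gives $(a+2t+1)/4$.

A configuration consists of the indicator vector of the state and the codes $a_L,a_R$ of the two half-tapes. Let $\tau=(q,i,j)$ range over the nonhalting states and the two first symbols. In case $\tau$, the next configuration is an affine function $F_\tau(a_L,a_R)$, whose components are at most $3$ on $[0,1]^2$.

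Use three groups of coordinates, each updated from the preceding one cyclically.

- The first group holds a configuration.
- The second copies it and computes $t_L=\sigma(4a_L-2)$ and $t_R=\sigma(4a_R-2)$.
- The third computes $\sigma(F_\tau-3M_\tau\mathbf 1)$ for each $\tau$. Here $M_\tau=(1-\text{indicator of }q)+|t_L-i|+|t_R-j|$, which is affine on the unit cube.

The first group is updated to $\sigma$ of the sum over $\tau$ of the vectors in the third. The integer $M_\tau$ is zero in the current case and at least one in the others. A zero group produces a zero successor. So if the last two groups start at zero, the first holds the $j$th configuration at time $3j$ and is zero at all other times, including all times after halting. Take a universal machine, and use the first-group coordinate of its halting state as output.

(b) Apply this construction to a machine deciding the language within $t_{\max}=2^{\rm poly}$ steps, and put $N=3t_{\max}+2$. Let $\mathrm{acc}^k$ be the coordinate of its accepting state. Add the following coordinates, all initially zero:

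$$l^{k+1}=\sigma(l^k+\mathrm{acc}^k),\quad \theta^{k+1}=\sigma(\theta^k+\tfrac1N),\quad s^{k+1}=\sigma(N\theta^k-N+3),\quad \bar s^{k+1}=\sigma(s^k).$$

Then $s^k-\bar s^k$ is the indicator of $k=N-1$, and $l^{N-1}$ records acceptance. The new output starts at zero and is updated to $\sigma(l^k+s^k-\bar s^k-1)$.

(c) It suffices to treat a quantified Boolean formula $Q_nt_n\cdots Q_1t_1\,\varphi$. We build signals $f_1,\dots,f_p:\mathbb Z\to[0,1]$ that vanish for $j<0$, with $f_1(j)=1$ for $j\ge0$ and

$$f_i(j)=\sigma\Big(d_if_i(j-1)+\sum_{l<i}c_{il}f_l(j)\Big),\qquad d_i\in\{0,1\},\quad i\ge2.\tag{2.4}$$

Boolean gates have this form, with constants supplied by $f_1$. Take $f_2(j)=\sigma(f_2(j-1)+2^{-n-1}f_1(j))$. For $j\ge0$, the counter $C=2^{n+1}f_2-f_1$ equals $\min\{j,2^{n+1}-1\}$. Its bits are

$$t_i=\sigma\Big(C-\sum_{l>i}2^{l-1}t_l-(2^{i-1}-1)f_1\Big),\qquad i=n+1,\dots,1.$$

Compute $V_0=\varphi(t_1,\dots,t_n)$. For $i=1,\dots,n$, define

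$$l_i(j)=\sigma\big(l_i(j-1)+(\neg t_i\wedge V_{i-1})(j)-(\neg t_i\wedge\neg V_{i-1})(j)\big).$$

Let $V_i$ be $l_i\wedge V_{i-1}$ if $Q_i=\forall$, and $l_i\vee V_{i-1}$ if $Q_i=\exists$.

The signal $l_i$ stores the value of $V_{i-1}$ at the latest time with $t_i=0$. If $0\le j<2^n$ and the lowest $i$ bits of $j$ are ones, that time is $j-2^{i-1}$. By induction, $V_i(j)$ is then the value of $Q_it_i\cdots Q_1t_1\varphi$, with the other variables set to the bits of $j$. Hence

$$f_p=V_n\wedge t_1\wedge\dots\wedge t_n\wedge\neg t_{n+1}$$

equals the truth value of the formula at $j=2^n-1$ and vanishes elsewhere.

Finally, introduce coordinates $(i,h)$ for $1\le i\le h\le p$, holding $f_i(k-h+1)$ at time $k$. Coordinate $(1,1)$ starts at one and copies itself, and the others start at zero. For $h>i$, coordinate $(i,h)$ copies $(i,h-1)$. Coordinate $(i,i)$ evaluates (2.4) from itself and the coordinates $(l,i-1)$. Ordered by $h$ and then $i$, this is a triangular network, with $N=2^n+p-2$. ∎

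## 3. Contraction analysis for LASSO

In this section $\mathcal X=\mathbb R^d$. We show that PRSM contracts everything except an oscillation of period two in an explicit subspace.

Convex quadratic programs can be solved exactly in polynomial time [12]. We can therefore compute the fixed point $z^*=\beta x^*/\gamma+s^*$ of Lemma 2.1, for which $s^*=\Pi(z^*)=D^T(r-Dx^*)/\gamma$. Define

$$\mathcal I=\{i:|s_i^*|<1\},\qquad \delta=\min_{i\in\mathcal I}(1-|s_i^*|),\qquad L=\{\ell: D\ell=0,\ \ell_i=0\text{ for }i\notin\mathcal I\},$$

with $\delta=1$ if $\mathcal I$ is empty. Put $\mu=\beta/(\beta+\|D\|^2)$. The numbers $\|z^*\|$, $1/\delta$, and $1/\mu$ are at most $2^{\rm poly}$. Along an orbit of $T$, write

$$s^k=\Pi(z^k),\quad \eta^k=z^k-s^k,\quad e^k=(I-S)\big(R(z^k)-R(z^*)\big),\quad \chi_i^k=|\eta_i^k|-s_i^*\eta_i^k\ge0.$$

**Lemma 3.1.** *Every orbit of $T$ satisfies*

$$z^{k+1}=z^k-2(s^k-s^*)-e^k,\tag{3.1}$$

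$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-4\|\chi^k\|_1-\mu\|e^k\|^2.\tag{3.2}$$

*For $z^0=0$, we have $z_i^{k+1}-z_i^k\to0$ for $i\notin\mathcal I$, and $\sum_{k\ge1}\|z^{k+2}-z^k\|^2\le2^{\rm poly}$.*

*Proof.* Put $\omega=R(z^k)-R(z^*)$. Then $z^{k+1}-z^*=S\omega=\omega-e^k$, which is (3.1). With $\eta^*=z^*-s^*$, we have

$$\|z^k-z^*\|^2-\|\omega\|^2=4(\eta^k-\eta^*)^T(s^k-s^*)\ge4\|\chi^k\|_1.$$

Each eigenvalue of $S$ has the form $t=(\beta-p)/(\beta+p)$ with $0\le p\le\|D\|^2$, so $1-t^2\ge\mu(1-t)^2$. Thus $\|\omega\|^2-\|S\omega\|^2\ge\mu\|e^k\|^2$, proving (3.2). For $z^0=0$, summation gives

$$\sum_k\big(4\|\chi^k\|_1+\mu\|e^k\|^2\big)\le\|z^*\|^2.\tag{3.3}$$

Suppose $s_i^*=1$; the case $s_i^*=-1$ is symmetric. By (3.1),

$$z_i^{k+1}=\eta_i^k-s_i^k+2-e_i^k\ge1-\chi_i^k-|e_i^k|.$$

So $|s_i^{k+1}-s_i^*|\le\chi_i^k+|e_i^k|$, and a second use of (3.1) yields

$$|z_i^{k+2}-z_i^{k+1}|\le2\chi_i^k+2|e_i^k|+|e_i^{k+1}|\qquad(i\notin\mathcal I).$$

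For the remaining coordinates,

$$|z_i^{k+1}+z_i^k-2s_i^*|=|2\eta_i^k-e_i^k|\le2\chi_i^k/\delta+|e_i^k|\qquad(i\in\mathcal I).$$

By (3.3), both right-hand sides have sums of squares at most $2^{\rm poly}$. Applying each estimate at two consecutive indices bounds $|z_i^{k+2}-z_i^k|$ and completes the proof. ∎

We also need Robinson's polyhedral error bound [17], with an estimate of its constant.

**Lemma 3.2.** *There is $\kappa=2^{\rm poly}\ge1$ with the following property. If $j\in\{1,2\}$ and $\|z-T^j(z)\|<1/\kappa$, then $T^j$ has a fixed point within distance $\kappa\|z-T^j(z)\|$ of $z$.*

*Proof.* Fixing the affine pieces of $R$ used in $T^j$ covers $\mathbb R^d$ by polyhedra on which $I-T^j$ is affine. Each polyhedron and each affine map has polynomial bit length. The minimum of $\|z-T^j(z)\|_\infty$ on a nonempty piece is the value of a linear program, so it is zero or at least $2^{-\rm poly}$. For large enough $\kappa$, the piece containing the given $z$ therefore contains a fixed point.

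Now apply Hoffman's bound in the form of [18, Theorem 10.5]. The $\ell_\infty$ distance to a nonempty polyhedron $\{z:Mz\le q\}$ is at most $d\zeta$ times the largest constraint violation, where $\zeta$ bounds the entries of the inverses of the nonsingular submatrices of $M$. Here $\zeta\le2^{\rm poly}$ by Cramer's rule. ∎

**Lemma 3.3.** *For rational $\epsilon\in(0,1)$, one can compute in polynomial time an integer $K(\epsilon)\le2^{\rm poly}/\epsilon^2$ such that $\Delta_\infty\le\Delta_{K(\epsilon)}\le\Delta_\infty+4\epsilon$.*

*Proof.* The sequence $\|z^{k+2}-z^k\|$ is nonincreasing, so Lemma 3.1 bounds its square by $2^{\rm poly}/k$. Choose $K$ so that this bound is less than $(\epsilon/\kappa)^2$. Lemma 3.2 provides $\hat z=T^2(\hat z)$ within distance $\epsilon$ of $z^K$. Then $\|z^{K+j}-T^j(\hat z)\|\le\epsilon$ for all $j\ge0$. Consequently, every $\Delta_{K+j}$ is within $2\epsilon$ of $\|\hat z-T(\hat z)\|$. ∎

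We can now state the finite test.

**Theorem 3.4.** *For LASSO, let $K=K(\delta/(5\kappa))$. PRSM converges if and only if*

$$\Delta_K<\delta/\kappa\quad\text{and}\quad z^K\perp L.\tag{3.4}$$

*This test runs in time $2^{\rm poly}$. Moreover, $E$ can be approximated in polynomial space to any additive error given in binary.*

*Proof.* The first condition is necessary by Lemma 3.3, so assume it holds. By Lemma 3.2 there is a fixed point $\bar z$ with $\|z^k-\bar z\|<\delta$ for $k=K$, and hence for all $k\ge K$. Applying (3.2) and (3.1) to the constant orbit $\bar z$ gives $\Pi(\bar z)=s^*$. Thus $\bar z_i=s_i^*$ and $|z_i^k|<1$ for $i\in\mathcal I$ and $k\ge K$.

For $\ell\in L$ we have $S\ell=\ell$ and $\ell^Ts^*=0$. Equation (3.1) therefore gives

$$\ell^Tz^{k+1}=-\ell^Tz^k\qquad(k\ge K).$$

So convergence forces $z^K\perp L$.

Conversely, suppose $z^K\perp L$, and let $\ell$ be a cluster point of $z^{k+1}-z^k$. Then $\ell\perp L$. By Lemma 3.1, $\ell$ vanishes outside $\mathcal I$. Also $(I-S)(z^{k+1}-z^*)=Se^k\to0$, so $S\ell=\ell$, which means $D\ell=0$. Hence $\ell\in L\cap L^\perp=\{0\}$, and $\Delta_\infty=0$.

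If $q$ is a common denominator of $S$ and $c$, then $z^k\in q^{-k}\mathbb Z^d$. Since $\|z^k\|\le2\|z^*\|$, the test can be evaluated exactly in time $2^{\rm poly}$.

To approximate $E$, compute $K(\epsilon)+1$ iterates, rounding each with error at most $\epsilon/(K(\epsilon)+1)$. This takes polynomial space. By nonexpansiveness each computed iterate is within $\epsilon$ of the exact one, so Lemma 3.3 gives $\Delta_\infty$ within $6\epsilon$. ∎

## 4. Embedding networks in PRSM

We first rewrite a network as a contractive recursion whose only nonlinearity is the absolute value.

**Lemma 4.1.** *Let a network be given, together with a positive diagonal matrix $\Lambda$ and positive numbers $\Gamma,\rho,\bar\pi$, all rational, such that*

$$\Gamma\ge\max\{1,\|\Lambda A\Lambda^{-1}\|\},\qquad \rho\Gamma<1.$$

*One can compute in polynomial time rational $W,f,a^0$ and $\pi\in(0,\bar\pi]$ such that:*

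(i) *$\|W\|+\|f\|<1$;*

(ii) *the sequence $a^{k+1}=|Wa^k|$ satisfies $\|a^k\|_\infty\le1$ and $f^Ta^k=\pi\rho^k\xi_m^k$ for all $k\ge0$;*

(iii) *$a_i^0=1$ whenever row $i$ of $W$ is nonzero.*

*Only $a^0$ depends on $\xi^0$.*

*Proof.* Write $a=(p,q,\iota,e)$ with $p,q,\iota\in\mathbb R^m$ and $e\in\mathbb R$. Put $\tilde A=\Lambda A\Lambda^{-1}$. For $\epsilon>0$, define the linear maps

$$\Xi(a)=\tfrac12(p-q)+\epsilon\Lambda\big(\iota+\tfrac e2\mathbf 1\big),\qquad f^Ta=\epsilon\,\Xi(a)_m,$$

$$Wa=\rho\big(\tilde A\Xi(a)+\epsilon e\Lambda b,\ \ \tilde A\Xi(a)+\epsilon e\Lambda(b-\mathbf 1),\ \ 0,\ \ e\big).$$

Take $a^0=(\mathbf 1,\mathbf 1,\xi^0-\frac12\mathbf 1,1)$, so that (iii) holds. Induction using the formula for $\sigma$ gives $\Xi(a^k)=\epsilon\rho^k\Lambda\xi^k$ and

$$a^{k+1}=\rho^{k+1}\big(\epsilon\Lambda|A\xi^k+b|,\ \epsilon\Lambda|A\xi^k+b-\mathbf 1|,\ 0,\ 1\big).$$

The identity in (ii) thus holds with $\pi=\epsilon^2\Lambda_{mm}$.

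At $\epsilon=0$ we have $\|W\|\le\rho\Gamma$ and $f=0$. Summing absolute values of coefficients gives a number $C$ of polynomial bit length with $\|W\|+\|f\|\le\rho\Gamma+C\epsilon$ for $\epsilon\le1$. Since $\xi^k\in[0,1]^m$, a choice $\epsilon=2^{-\rm poly}$ independent of $\xi^0$ meets all the required bounds. ∎

By (2.1), PRSM takes absolute values about the threshold $1$. However, $W$ is not symmetric. We overcome this by storing a vector $u$ as the pair $(u,-u)$. Its absolute value $(|u|,|u|)$ is orthogonal to every such pair, so the transposed block needed for symmetry never acts.

The output will drive a small additional system. Put $o=(1,-1,0,\dots,0)^T$. A *receiver* is a rational pair $(S_1,c_1)$ with

$$S_1=S_1^T,\qquad \|S_1\|\le1,\qquad S_1o=0,\qquad c_1\perp\ker(I-S_1^2).$$

Its response to a scalar sequence $\{\pi_k\}$ is

$$h^0=0,\qquad h^{k+1}=S_1R(h^k)+c_1+\pi_ko.\tag{4.1}$$

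We call the response *balanced* if $o^TR(h^k)=0$ for all $k$.

**Theorem 4.2.** *Given $\beta,\gamma$, a receiver, and $W,f,a^0$ from Lemma 4.1, one can compute in polynomial time an instance of (1.1) with*

$$\mathcal X=\{(0,0,h):h\in\ker(I+S_1)\}^\perp$$

*in which only $r$ depends on $a^0$. If the response to $\pi_k=f^Ta^k$ is balanced, then PRSM on this instance satisfies $\Delta_\infty=\lim_k\|h^{k+1}-h^k\|$.*

*Proof.* Decompose the space of triples $(z_1,z_2,h)$ into the orthogonal subspaces

$$V_+=\{(a,a,0)\},\qquad V_-=\{(u,-u,to)\},\qquad V_0=\{(0,0,h):h\perp o\}.$$

Let $G$ vanish on $V_-\oplus V_0$, and set

$$G(a,a,0)=(Wa,-Wa,(f^Ta)o).$$

Then $G$ maps $V_+$ into $V_-$ with norm less than one, and $G^T$ vanishes on $V_+\oplus V_0$. Define

$$S=G+G^T+\operatorname{diag}(0,0,S_1),\qquad c=(2\cdot\mathbf 1-a^0,\ 2\cdot\mathbf 1-a^0,\ c_1)+G(a^0,a^0,0).$$

The matrix $S$ preserves $V_+\oplus V_-$, where its norm is $\|G\|<1$, and acts as $S_1$ on $V_0$. Its eigenvectors for $\pm1$ are therefore those of $S_1$. Lemma 2.2 applies and yields an instance with the stated $\mathcal X$.

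We claim that

$$R(z^k)=(a^k-a^0,\ a^k-a^0,\ R(h^k)).\tag{4.2}$$

Both sides vanish at $k=0$. If (4.2) holds at $k$, balance places this vector in $V_+\oplus V_0$. Hence

$$z^{k+1}=(2\cdot\mathbf 1-a^0+Wa^k,\ \ 2\cdot\mathbf 1-a^0-Wa^k,\ \ h^{k+1}).\tag{4.3}$$

If $a_i^0=1$, then $|(Wa^k)_i|\le1$ and (2.1) give $R(1\pm(Wa^k)_i)=a_i^{k+1}-1$. Otherwise row $i$ of $W$ is zero, and $R(2-a_i^0)=-a_i^0=a_i^{k+1}-a_i^0$. This proves (4.2) at $k+1$.

Since $\|W\|<1$, we have $a^k\to0$. The assertion now follows from (4.3). ∎

## 5. Convergence of PRSM with one linear constraint

One equation is enough to build a receiver that waits indefinitely for a pulse and then oscillates forever.

**Theorem 5.1.** *Fix rational $\beta,\gamma>0$. There are a rational matrix $D$ and an integer vector $g$ with eight nonzero entries with the following property. For $\mathcal X=\{x:g^Tx=0\}$, the set of rational $r$ for which PRSM converges from zero is not recursively enumerable. In particular, it is undecidable.*

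*Proof.* In $\mathbb R^8$, let

$$g_1=(1,1,-3,1,0,0,0,0)^T,\qquad g_2=(0,0,0,0,1,1,-3,1)^T,$$

$$c_1=(1,1,2,4,1,1,2,4)^T,\qquad S_1=\tfrac1{12}(g_1g_2^T+g_2g_1^T).$$

The matrix $S_1$ exchanges $g_1$ and $g_2$ and vanishes on their orthogonal complement. That complement contains $o$, $c_1$, and $R(c_1)=c_1-2\cdot\mathbf 1$. So $(S_1,c_1)$ is a receiver, and $\ker(I+S_1)$ is spanned by $g_1-g_2$.

Apply Lemma 4.1 to the network of Lemma 2.3(a), with $\bar\pi=1$ and

$$\Lambda=I,\qquad \Gamma=1+\textstyle\sum_{i,j}|A_{ij}|,\qquad \rho=1/(2\Gamma).\tag{5.1}$$

If the network is silent, then $h^k=c_1$ for all $k\ge1$.

If it fires at time $N$, then $0<\pi_N\le1$, $h^k=c_1$ for $1\le k\le N$, and $h^{N+1}=c_1+\pi_No$. By (2.1),

$$R(h^{N+1})=R(c_1)+\pi_N(1,1,0,\dots,0)^T.$$

Thus $h^{N+2}=c_1+tg_2$ with $t=\pi_N/6$. All entries of $c_1+tg_i$ are at least one, so $R(c_1+tg_i)=R(c_1)+tg_i$ for $i=1,2$. From then on the response alternates between $c_1+tg_2$ and $c_1+tg_1$.

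The response is balanced in both cases. Theorem 4.2 gives a fixed $D$, the fixed vector $g=(0,0,g_1-g_2)$, and a computable $r$ such that PRSM converges exactly when the machine does not halt. The nonhalting instances are not recursively enumerable. ∎

## 6. Convergence of PRSM for LASSO

### 6.1. Complexity of convergence

Theorem 3.4 rules out such a receiver for LASSO. Its proof also indicates a substitute. A permanent oscillation must use coordinates in $\mathcal I$, whose equilibrium values lie strictly between the thresholds. A tiny pulse, however, can be detected only at a threshold. We therefore hold two coordinates at the threshold until a prescribed time and then move them inside.

**Lemma 6.1.** *Given $N\ge3$ in binary, put $\vartheta=9/(8N-10)$. One can compute in polynomial time a receiver on $\mathbb R^5$ with $\ker(I+S_1)=\{0\}$ and the following property. If $\pi_k=0$ for $k\ne N$ and $0\le\pi_N\le\vartheta/8$, then the response is balanced and*

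$$\lim_k\|h^{k+1}-h^k\|=\tfrac{2\sqrt2}{3}\,\pi_N.$$

*Proof.* Together with $o$, the vectors

$$\ell=(1,1,-4,0,0)^T,\quad g=(2,2,1,0,0)^T,\quad p=(0,0,0,2,1)^T,\quad \nu=(0,0,0,-1,2)^T$$

form an orthogonal basis. Put $C=(4N+1)/5$ and $q=g+\vartheta p$, and define

$$S_1=\tfrac1{18}\ell\ell^T+\tfrac15\nu\nu^T-\tfrac1{25}qq^T,\qquad c_1=\tfrac12g+Cp.$$

Since $0<\vartheta<1$, the eigenvalues of $S_1$ are $1,1,0,0$, and $-(9+5\vartheta^2)/25>-1$. Also $S_1o=0$ and $c_1\perp\ell,\nu$, so this is a receiver. Note that $\vartheta(5C-6)=\frac92$.

*Before the pulse.* We claim that $h^k=c_1-\frac25(k-1)\nu$ for $1\le k\le N$. This holds at $k=1$. For such a vector, the first three entries are $(1,1,\frac12)$, the fourth exceeds one, and the fifth is $1+\frac45(N-k)\ge1$. Hence

$$\ell^TR(h^k)=0,\qquad \nu^TR(h^k)=-2k,\qquad q^TR(h^k)=-\tfrac92+\vartheta(5C-6)=0.$$

This proves the claim and gives

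$$h^{N+1}=c_1-\tfrac25N\nu+\pi_No,\qquad h_5^{N+1}=\tfrac15.$$

The first three entries of $R(h^{N+1})$ are $(-1+\pi_N,\,-1+\pi_N,\,-\frac12)$. So the response is balanced through time $N+1$.

*After the pulse.* For $k\ge N+2$, (4.1) allows us to write

$$h^k=c_1+\tau_k\nu-\mu_kq+t_k\ell,\qquad \zeta_k:=h_5^k-\tfrac12=C+2\tau_k-\vartheta\mu_k-\tfrac12.$$

The first two entries of $h^k$ are equal, so balance persists. One step from $h^{N+1}$ gives

$$t_{N+2}=\tfrac19\pi_N,\qquad 25\mu_{N+2}=\tfrac85\vartheta+4\pi_N,\qquad \zeta_{N+2}=\tfrac9{50}-\vartheta\mu_{N+2}.$$

We show by induction that

$$|t_k|=\tfrac19\pi_N,\qquad \tfrac2{125}\vartheta\le\mu_k\le\tfrac1{10}\vartheta,\qquad |\zeta_k|\le\tfrac3{10}\qquad(k\ge N+2).\tag{6.1}$$

These bounds hold at $N+2$. Assume them at $k$. Then $|t_k|\le\vartheta/72<2\mu_k$, so the entries

$$h_1^k=h_2^k=1-2\mu_k+t_k,\qquad h_3^k=\tfrac12-\mu_k-4t_k,\qquad h_5^k=\tfrac12+\zeta_k$$

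lie in $(-1,1)$. The identity $2h_4^k+h_5^k=5C-5\vartheta\mu_k$ shows that $h_4^k>1$. Consequently,

$$\begin{aligned}
\ell^TR(h^k)&=-18t_k, & g^TR(h^k)&=-\tfrac92+9\mu_k,\\
\nu^TR(h^k)&=5\tau_k-4\zeta_k,\qquad & p^TR(h^k)&=5C-5-5\vartheta\mu_k-2\zeta_k.
\end{aligned}$$

Substitution in (4.1) gives $t_{k+1}=-t_k$ and

$$25\mu_{k+1}=(9-5\vartheta^2)\mu_k+\vartheta(1-2\zeta_k),\qquad \zeta_{k+1}=-\tfrac35\zeta_k-\vartheta(\mu_{k+1}-\mu_k).\tag{6.2}$$

Thus $\frac25\vartheta\le25\mu_{k+1}\le\frac52\vartheta$ and $|\zeta_{k+1}|\le\frac9{50}+\frac1{10}<\frac3{10}$. This proves (6.1).

With $a=(9-5\vartheta^2)/25\in(0,\frac9{25})$, the linear part of (6.2) is

$$\mu'=a\mu-\tfrac{2\vartheta}{25}\zeta,\qquad \zeta'=\big(-\tfrac35+\tfrac{2\vartheta^2}{25}\big)\zeta+\vartheta(1-a)\mu.$$

It satisfies $|\zeta'|+2|\mu'|\le\frac{19}{25}(|\zeta|+2|\mu|)$. Therefore $\mu_k$ and $\zeta_k$ converge, and so does $\tau_k$. Only $t_k$ oscillates, and $\|h^{k+1}-h^k\|\to\frac29\pi_N\|\ell\|=\frac{2\sqrt2}{3}\pi_N$. ∎

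Combining this receiver with the test of section 3 determines the complexity.

**Theorem 6.2.** *Consider PRSM started at zero on rational LASSO data.*

(a) *Deciding whether it converges is EXPTIME-complete. In particular, for some constant $c_0>0$, no algorithm decides convergence in time $O(2^{n^{c_0}})$ on inputs of length $n$.*

(b) *Given also a rational $\varepsilon>0$ in binary, it is PSPACE-complete, as a promise problem, to distinguish convergence from the case that $\|x^k-y^k\|>\varepsilon$ for every $k\ge1$.*

*Both lower bounds hold for every fixed pair of positive rationals $\beta,\gamma$.*

*Proof.* Membership follows from Theorem 3.4. For (b), it suffices to approximate $E$ within $\varepsilon/3$.

For hardness, take a network and a time $N$ from Lemma 2.3(b) or (c). Apply Lemma 4.1 with $\bar\pi=\vartheta/8$, and then Theorem 4.2 with the receiver of Lemma 6.1. Since $\ker(I+S_1)=\{0\}$, the result is a LASSO instance. By Lemma 2.1,

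$$E=0\ \text{ if the network is silent},\qquad E=\frac{\sqrt2\,\gamma}{3\beta}\,\pi\rho^N\ \text{ if it fires}.\tag{6.3}$$

It remains to specify $\Lambda,\Gamma,\rho$.

For (a), use (5.1). Since EXPTIME is closed under complementation, (6.3) proves hardness. The bound on running time follows from the time hierarchy theorem.

For (b), the network is triangular. Put

$$\varsigma=\frac1{N\big(1+\sum_{i,j}|A_{ij}|\big)},\qquad \Lambda=\operatorname{diag}(\varsigma,\varsigma^2,\dots,\varsigma^m).$$

The entries of $\Lambda A\Lambda^{-1}$ are $\varsigma^{i-j}A_{ij}$. Its diagonal part has norm at most one, and the rest has norm at most $1/N$. We may therefore take $\Gamma=1+1/N$ and $\rho=1-1/N$. Then $\rho^N\ge\frac14$, so a firing network gives

$$E>\varepsilon:=\frac{\gamma\pi}{10\beta}.$$

This tolerance has polynomial bit length, and $\|x^k-y^k\|\ge E$ for all $k\ge1$. Since PSPACE is closed under complementation, (b) follows. ∎

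*Remark* 6.1. The oscillation used in (a) can be doubly exponentially small. In (b), both the tolerance and the precision needed to follow the iteration require only polynomially many bits. The hardness in (b) thus does not depend on exact arithmetic.

### 6.2. The choice of $\alpha$

Take $\beta=\gamma=1$ and stop (1.2) by the rule of [11, (6.14)], with its tolerance written as $\varepsilon$:

$$\max\{\|y^{k+1}-y^k\|,\ \|\lambda^{k+1}-\lambda^k\|\}\le\varepsilon.\tag{6.4}$$

For $\alpha<1$, the results of [11] guarantee that this rule is eventually met.

**Corollary 6.3.** *Fix a rational $\alpha\in(0,1)$ and $\beta=\gamma=1$. Given rational LASSO data and $\varepsilon>0$ in binary, it is PSPACE-hard to distinguish the following cases for runs started at zero:*

(i) *PRSM meets (6.4) in fewer iterations than the strictly contractive PRSM with factor $\alpha$;*

(ii) *PRSM never meets (6.4).*

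*Proof.* Take the instance and the tolerance $\varepsilon=\pi/10<\frac15$ from the proof of Theorem 6.2(b). By (2.3), the left side of (6.4) for PRSM lies between $\Delta_k/2$ and $\Delta_k$. If $E>\varepsilon$, PRSM never stops, and appending an independent block cannot change this. If $E=0$, Lemma 3.3 gives $K\le2^{\rm poly}$ with $\Delta_k\le\varepsilon/2$ for $k\ge K$.

Let $p=(4,3)^T/5$ and $\nu=(-3,4)^T/5$. For an integer $M\ge3$, append the independent two-variable block

$$\tfrac12(p^Tx-r_0)^2+\|y\|_1,\qquad r_0=\tfrac75+\tfrac8{15}M.$$

On this block, PRSM has $S=\nu\nu^T$ and $c=r_0p$. For $k\ge1$ we have $z_1^k>1$ and

$$z_2^1=\tfrac{21}{25}+\tfrac8{25}M,\qquad z_2^{k+1}=z_2^k-\tfrac8{25}\big(4\Pi(z_2^k)-3\big).$$

Hence $z_2^{M+1}=\frac{21}{25}$, and each later step multiplies $z_2^k-\frac34$ by $-\frac7{25}$. If $E=0$ and $M\ge K$, PRSM thus stops on the enlarged instance within $M+O(\log(1/\varepsilon))$ iterations.

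For $\alpha<1$, first replace $\|y\|_1$ on the block by $\mathbf 1^Ty$. The modified run agrees with the true run as long as its $y$-iterates are nonnegative. It separates along $p$ and $\nu$.

Along $p$, the deviations $Y=p^Ty-\frac8{15}M$ and $Z=p^T\lambda+\frac75$ obey

$$Y^+=\tfrac{1-\alpha}2(Y-Z),\qquad Z^+=(1-\alpha)\big(\tfrac\alpha2Y+(1-\tfrac\alpha2)Z\big).$$

Their maximum norm shrinks by at least the factor $1-\alpha$. So $p^Ty^k\ge\frac8{15}M\big(1-(1-\alpha)^k\big)$.

Along $\nu$,

$$\nu^T\lambda^{k+1}=(1-\alpha)^2\nu^T\lambda^k-\tfrac\alpha5,\qquad \nu^T(y^{k+1}-y^k)=\alpha\nu^T\lambda^k-\tfrac15.$$

Each step therefore decreases $\nu^Ty^k$ by an amount between $\frac15$ and $\frac2{5(2-\alpha)}$. It follows that $y_1^k\ge0$ and

$$y_2^k\ge\tfrac8{25}\Big[M\big(1-(1-\alpha)^k\big)-\frac k{2-\alpha}\Big].$$

The right side is concave in $k$ and zero at $k=0$. It is positive at $k=(3-\alpha)M/2$ once $M$ exceeds a constant depending on $\alpha$. Until that time, the true run moves by at least $\frac15>\varepsilon$ per step and cannot stop. Since $(3-\alpha)/2>1$, a sufficiently large $M=2^{\rm poly}$ gives case (i) whenever $E=0$. ∎

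## 7. Conclusions

The factor $\alpha<1$ introduced in [11] guarantees convergence on every instance of (1.1). We have shown that it cannot be replaced by an efficient exact test for when the undamped method converges from zero. For LASSO, an exact test exists, but the problem is EXPTIME-complete. With one more linear equation, no exact test exists. Allowing a tolerance given in binary lowers the complexity for LASSO only to PSPACE.

Our constructions keep many coordinates exactly at the soft threshold in the limit. The complexity under strict complementarity, and for the group LASSO and logistic models tested in [11], is not settled here.

## References

[1] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.

[2] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. System Sci., 62 (2001), pp. 442–462.

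[3] L. Briceño-Arias and F. Roldán, *Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting*, arXiv:2601.12190, 2026.

[4] V. Chatziafratis, T. Roughgarden, and J. R. Wang, *On the computational power of online gradient descent*, in Proceedings of COLT, 2019.

[5] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *Peaceman–Rachford splitting method converges ergodically for solving convex optimization problems*, arXiv:2501.07807, 2025.

[6] D. Davis and W. Yin, *Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions*, Math. Oper. Res., 42 (2017), pp. 783–805.

[7] J. Eckstein, *Splitting Methods for Monotone Operators with Applications to Parallel Optimization*, Ph.D. thesis, MIT, 1989.

[8] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proceedings of STOC, 2024.

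[9] J. Fearnley and R. Savani, *The complexity of the simplex method*, in Proceedings of STOC, 2015.

[10] D. Gabay, *Applications of the method of multipliers to variational inequalities*, in Augmented Lagrangian Methods, M. Fortin and R. Glowinski, eds., North-Holland, 1983, pp. 299–331.

[11] B. He, H. Liu, Z. Wang, and X. Yuan, *A strictly contractive Peaceman–Rachford splitting method for convex programming*, SIAM J. Optim., 24 (2014), pp. 1011–1040.

[12] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, *Polynomial solvability of convex quadratic programming*, Soviet Math. Dokl., 20 (1979), pp. 1108–1111.

[13] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[14] J. Löfberg, *The global asymptotic stability problem for linear MPC is undecidable*, arXiv:2609.09930, 2026.

[15] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, arXiv:1506.05127, 2015.

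[16] P. Orponen, *The computational power of discrete Hopfield nets with hidden units*, Neural Comput., 8 (1996), pp. 403–415.

[17] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

[18] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[19] H. T. Siegelmann and E. D. Sontag, *On the computational power of neural nets*, J. Comput. System Sci., 50 (1995), pp. 132–150.

[20] R. Tibshirani, *Regression shrinkage and selection via the lasso*, J. Roy. Statist. Soc. Ser. B, 58 (1996), pp. 267–288.
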